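# A Short Proof of the Hamilton–Jacobi–Bellman Equation for the Nested Entropic Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pichler and Schlotter measure the cost of a controlled scalar diffusion by the nested Entropic Value-at-Risk and connect the value function to a Hamilton–Jacobi–Bellman equation. We give short proofs of their viscosity theorem and their verification theorem. Both rest on one exact identity: an Itô integral with bounded integrand, reduced by an explicit premium, has nested risk zero.

We assume coefficients of linear growth which are Lipschitz in state and control, a bounded volatility, a Borel terminal cost of linear growth and a Riemann integrable risk rate. For a compact control set the viscosity inequalities hold at almost every time. They hold at every time before the horizon if the data are right-continuous in time. The Hölder condition of the original proof is not needed.

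**Keywords:** Nested risk measures, Entropic Value-at-Risk, Viscosity solutions

**Classification:** 93E20, 49L25, 91G70

## 1 Introduction

This paper revisits the control problem of Pichler and Schlotter (2020), cited as PS below.¹ A controller steers a scalar diffusion with drift $b$ and volatility $\sigma$, and pays a running cost $c$ and a terminal cost $\Psi$. The total cost is assessed by the nested Entropic Value-at-Risk $\rho$ with risk rate $\beta(\cdot)$. The main result of PS (Theorem 35) states that, for a compact control set $U$, the optimal value $V$ is a viscosity solution of

$$\partial_tV+\inf_{a\in U}\Big\{c+b\,\partial_xV+\tfrac12\sigma^2\,\partial_{xx}V+\sqrt{2\beta}\,|\sigma\,\partial_xV|\Big\}=0,\qquad V(T,\cdot)=\Psi. \tag{1}$$

Its converse (Theorem 36) is a verification theorem for classical solutions.

The argument of PS starts from a one-step generator, computed under a pathwise Hölder condition on the volatility. An interchange of two limits transfers the generator to the nested measure, and a Dynkin formula is derived for the verification theorem. Pichler and Schlotter (2021) take the generator route for other risk measures and smooth value functions.

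A second route uses backward stochastic differential equations. Peng (1992) and Ruszczyński and Yao (2015) obtain equations such as (1) when the risk measure is defined by a backward equation. The driver $\sqrt{2\beta}\,|z|$ is the $\kappa$-ignorance of Chen and Epstein (2002). To use this theory here, one must first identify $\rho$ with a $g$-expectation. Stadje (2010) proves limit theorems of this kind along random walks. For related limits with Wasserstein balls see Bartl et al. (2020) and Nendel et al. (2025).

We start instead from the identity

$$\rho\Big(\int Z\,\mathrm dW-\int\sqrt{2\beta}\,|Z|\,\mathrm ds\Big)=0\qquad\text{for bounded }Z. \tag{2}$$

A special case appears in the appendix of PS, where it is deduced from the generator estimates. We prove (2) first, from the Gaussian formula and density alone. Itô's formula and monotonicity then give the verification theorem. The viscosity property follows in the same way from dynamic programming, once an explicit barrier is added to the test function.

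The generator estimates, the interchange of limits and the Dynkin formula thus drop out. No backward equation, change of measure or stopping time takes their place. The dynamic programming principle is proved in full, along classical lines (cf. El Karoui and Tan (2013) and Claisse et al. (2016)).

Our hypotheses (Assumption 8) are those of PS without the Hölder condition and without $\sigma\ge0$. One qualification is unavoidable. Read literally, PS assert the viscosity inequalities at all $t\in[0,T]$, and this can fail at $t=T$ and at discontinuities of the data (Remark 13). For compact $U$ we prove a time-averaged form at every $t<T$. It yields the pointwise form at almost every $t$, and at every $t<T$ where the data are right-continuous.

**Outline of the paper.** Section 2 constructs the nested measure and Section 3 proves (2). Section 4 treats the control problem and ends with the two main theorems.

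¹ Numbers and comments refer to the version of July 3, 2020. We have not compared it with the journal version of 2023.

## 2 Notation and preliminaries

Fix $T>0$ and a Riemann integrable, hence bounded, risk rate $\beta\colon[0,T]\to[0,\infty)$. For $0\le t<r\le T$ let $\Omega_{t:r}$ be the Wiener space of paths on $[t,r]$ starting at zero, with coordinate process $W$ and natural filtration $(\mathcal F_s)$. Cutting the increments at $s\in(t,r)$ identifies this probability space with $\Omega_{t:s}\times\Omega_{s:r}$, whose points we write as $(\omega,\omega')$.

All processes are progressively measurable, and random variables which agree almost surely are identified. We work on

$$E=E_{t:r}:=\big\{Y\colon\Omega_{t:r}\to\mathbb R\ \big|\ \mathbb E\,e^{\ell|Y|}<\infty\text{ for all }\ell>0\big\}.$$

### 2.1 The Entropic Value-at-Risk

For $Y\in E$ and $\gamma\ge0$ the Entropic Value-at-Risk has the two representations (Ahmadi-Javid (2012))

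$$\mathrm{EV@R}_\gamma(Y)=\sup\big\{\mathbb E\,YD\colon D\ge0,\ \mathbb E\,D=1,\ \mathbb E\,D\log D\le\gamma\big\}=\inf_{\ell>0}\frac{\gamma+\log\mathbb E\,e^{\ell Y}}{\ell}. \tag{3}$$

It is monotone, translation equivariant and sublinear in $Y$, nondecreasing in $\gamma$, and at least $\mathbb E\,Y$. For $G\sim\mathcal N(0,h)$, $z\in\mathbb R$ and $\lambda\ge0$ we get, as in PS (Proposition 4),

$$\mathrm{EV@R}_{\lambda h}(zG)=\inf_{\ell>0}\ h\Big(\frac\lambda\ell+\frac{\ell z^2}2\Big)=\sqrt{2\lambda}\,|z|\,h. \tag{4}$$

Only levels $\gamma\le B:=T\sup\beta$ will occur. We equip $E$ with the norm $\|Y\|:=\mathrm{EV@R}_B(|Y|)$.

**Lemma 1** (Convergence and countability)**.**

(i) *If $Y_n\to Y$ in probability and $\sup_n\mathbb E\,e^{\ell|Y_n|}<\infty$ for all $\ell>0$, then $Y\in E$ and $\|Y_n-Y\|\to0$.*

(ii) *A family of $1$-Lipschitz functionals on $E$ with finite pointwise infimum has a countable subfamily with the same infimum. The same holds for suprema.*

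*Proof.* (i) Fatou's lemma gives $Y\in E$. The variables $e^{\ell|Y_n-Y|}$ are bounded in $L^2$, so their expectations tend to $1$. By (3), $\limsup_n\|Y_n-Y\|\le B/\ell$ for every $\ell>0$.

(ii) By (i), the rational step functions on a countable generating algebra form a countable dense subset of $E$. At each of its points choose a sequence of functionals approaching the infimum. The infimum of all chosen functionals and that of the whole family are $1$-Lipschitz and agree on a dense set. □

For $Y\in E_{t:r}$, almost every section $Y(\omega,\cdot)$ lies in $E_{s:r}$ by Fubini's theorem. The conditional Entropic Value-at-Risk is

$$\mathrm{EV@R}_\gamma(Y\mid\mathcal F_s)(\omega):=\mathrm{EV@R}_\gamma\big(Y(\omega,\cdot)\big).$$

It is measurable, as rational $\ell$ suffice in (3). Denoting it by $\eta$, we have $\mathbb E[Y\mid\mathcal F_s]\le\eta$ and $e^{\ell\eta}\le e^\gamma\,\mathbb E[e^{\ell Y}\mid\mathcal F_s]$ for $\ell>0$. Hence $\eta\in E_{t:s}$. Taking expectations in the second inequality and using (3) gives

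$$\mathrm{EV@R}_{\gamma'}\big(\mathrm{EV@R}_\gamma(Y\mid\mathcal F_s)\big)\le\mathrm{EV@R}_{\gamma'+\gamma}(Y). \tag{5}$$

The device of using the same $\ell$ in both stages is taken from PS (proof of Theorem 12).

*Remark 2.* PS define the conditional measure as an essential supremum over conditionally feasible densities. The result is the same. Almost every section of such a density is feasible in (3), which gives one inequality. Conversely, by Lemma 1(ii), countably many densities $D(\omega')$ realize the supremum in (3) on all of $E_{s:r}$, and each of them is conditionally feasible.

### 2.2 Nesting in continuous time

**Definition 3** (Nested Entropic Value-at-Risk)**.** For a partition $\mathcal P=\{t=t_0<\dots<t_n=r\}$ put $\Delta t_i:=t_{i+1}-t_i$ and $\beta_i:=\sup_{[t_i,t_{i+1})}\beta$. For $Y\in E_{t:r}$ set

$$\rho^{\mathcal P}(Y):=\mathrm{EV@R}_{\beta_0\Delta t_0}\Big(\cdots\mathrm{EV@R}_{\beta_{n-1}\Delta t_{n-1}}\big(Y\mid\mathcal F_{t_{n-1}}\big)\cdots\Big),\qquad\rho^{t:r}(Y):=\inf_{\mathcal P}\rho^{\mathcal P}(Y).$$

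PS (Definition 13) take the infimum over all step functions above $\beta$. On a given partition the levels $\beta_i$ are the smallest possible, so $\rho^{t:r}$ is their $\mathrm{nEV@R}^{t:r}_{\beta(\cdot)}$.

**Lemma 4** (Refinement)**.** *The value $\rho^{\mathcal P}(Y)$ does not increase when $\mathcal P$ is refined, and*

$$\mathbb E\,Y\le\rho^{t:r}(Y)\le\rho^{\mathcal P}(Y)\le\|Y\|.$$

*The functionals $\rho^{\mathcal P}$ and $\rho^{t:r}$ are monotone, translation equivariant and $1$-Lipschitz.*

*Proof.* Inserting a point splits one stage into two, whose levels add up to at most the old level. Apply (5) to the sections and use monotonicity of the outer stages. The upper bound follows by comparison with $\{t,r\}$, the lower bound from the tower property.

Composition preserves monotonicity, translation equivariance and subadditivity. In particular $\rho^{\mathcal P}(Y)-\rho^{\mathcal P}(Y')\le\rho^{\mathcal P}(Y-Y')\le\|Y-Y'\|$. The three asserted properties pass to the infimum. □

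**Lemma 5** (Recursion)**.** *Let $t<s<r$ and $Y\in E_{t:r}$. Then $\eta(\omega):=\rho^{s:r}(Y(\omega,\cdot))$ belongs to $E_{t:s}$, and $\rho^{t:r}(Y)=\rho^{t:s}(\eta)$.*

*Proof.* By Lemmas 1(ii) and 4 there are partitions $\mathcal Q_1\subset\mathcal Q_2\subset\cdots$ of $[s,r]$ with $\rho^{\mathcal Q_n}\downarrow\rho^{s:r}$ on all of $E_{s:r}$. The variables $\eta_n(\omega):=\rho^{\mathcal Q_n}(Y(\omega,\cdot))$ decrease to $\eta$ and lie between $\mathbb E[Y\mid\mathcal F_s]$ and $\eta_1$. Thus $\eta\in E$ and $\|\eta_n-\eta\|\to0$ by Lemma 1(i).

For partitions $\mathcal P$ of $[t,s]$ and $\mathcal Q$ of $[s,r]$ it follows that

$$\rho^{\mathcal P\cup\mathcal Q}(Y)\ge\rho^{\mathcal P}(\eta)\qquad\text{and}\qquad\rho^{\mathcal P\cup\mathcal Q_n}(Y)=\rho^{\mathcal P}(\eta_n)\to\rho^{\mathcal P}(\eta).$$

Now take the infimum over $\mathcal P$. By Lemma 4, partitions containing $s$ suffice to compute $\rho^{t:r}$. □

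## 3 The risk of Itô integrals

This section proves (2). For a process with $|Z|\le K$, the exponential martingale and Doob's $L^2$ inequality give the standard bound

$$\mathbb E\exp\Big(\ell\sup_{t\le s\le r}\Big|\int_t^sZ\,\mathrm dW\Big|\Big)\le8\,e^{\ell^2K^2T/2},\qquad\ell>0. \tag{6}$$

**Proposition 6** (Zero risk)**.** *For every bounded process $Z$, the variable*

$$M(Z):=\int_t^rZ_s\,\mathrm dW_s-\int_t^r\sqrt{2\beta(s)}\,|Z_s|\,\mathrm ds$$

*belongs to $E$ and satisfies $\rho^{t:r}(M(Z))=0$.*

*Proof.* Let $|Z|\le K$. Then $M(Z)\in E$ by (6). Suppose first that $Z$ is a step process. For a partition $\mathcal P$ containing its jump times put

$$M^{\mathcal P}:=\sum_i\Big(Z_{t_i}(W_{t_{i+1}}-W_{t_i})-\sqrt{2\beta_i}\,|Z_{t_i}|\,\Delta t_i\Big).$$

Given $\mathcal F_{t_i}$, the $i$-th summand has risk zero at level $\beta_i\Delta t_i$ by (4), and the earlier summands are constants. Working backwards gives $\rho^{\mathcal P}(M^{\mathcal P})=0$. Moreover,

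$$0\le M(Z)-M^{\mathcal P}\le K\Big(\sum_i\sqrt{2\beta_i}\,\Delta t_i-\int_t^r\sqrt{2\beta(s)}\,\mathrm ds\Big),$$

so $\rho^{\mathcal P}(M(Z))$ lies between the same bounds. The right side vanishes under refinement, because $\sqrt{2\beta}$ is Riemann integrable. Lemma 4 yields $\rho^{t:r}(M(Z))=0$.

In general, choose step processes $|Z^n|\le K$ converging to $Z$ in $L^2(\mathrm ds\otimes\mathrm dP)$. Then $M(Z^n)\to M(Z)$ in probability, and hence in $E$ by (6) and Lemma 1(i). The claim follows as $\rho^{t:r}$ is Lipschitz. □

*Remark 7.* The Dynkin formula of PS (Lemma 25) equates the risk of $\Phi(r,X_r)-\Phi(t,x)$ with the risk of the integrated generator. It cannot be used as an equality. Take $X=W$, $t=0$, a constant $\beta>0$ and $\Phi(s,y)=(r-s)y$, so that the first risk is zero. The integrated generator is

$$\int_0^r\big(-W_s+\sqrt{2\beta}\,(r-s)\big)\,\mathrm ds=M(Z)+\sqrt{2\beta}\,r^2,\qquad Z_s=s-r,$$

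and its risk is $\sqrt{2\beta}\,r^2$. Lemma 10 below serves as the substitute.

## 4 The control problem

Let $U\subset\mathbb R$ be nonempty. The following hypotheses are in force from now on.

**Assumption 8.** *The functions $b,\sigma,c\colon[0,T]\times\mathbb R\times U\to\mathbb R$ and $\Psi\colon\mathbb R\to\mathbb R$ are Borel, and $\sigma$ is bounded. There is a constant $C$ such that $|\Psi(x)|\le C(1+|x|)$ and, for $f\in\{b,\sigma,c\}$,*

$$|f(s,x,a)|\le C(1+|x|+|a|),\qquad|f(s,x,a)-f(s,x',a')|\le C\big(|x-x'|+|a-a'|\big).$$

A control on $[t,r]$ is a $U$-valued process $u$ on $\Omega_{t:r}$, and $\mathcal U[t,r]$ is the set of controls. The state $X=X^{t,x,u}$ solves

$$\mathrm dX_s=b(s,X_s,u_s)\,\mathrm ds+\sigma(s,X_s,u_s)\,\mathrm dW_s,\qquad X_t=x. \tag{7}$$

Whenever the argument of $\rho^{t:r}$ is defined and lies in $E$, we write

$$J^u_{t:r}f(x):=\rho^{t:r}\Big(\int_t^rc(s,X_s,u_s)\,\mathrm ds+f(X_r)\Big).$$

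A control $u\in\mathcal U[t,T]$ is *admissible* if, for every $x$, equation (7) has a unique solution and $V^u(t,x):=J^u_{t:T}\Psi(x)$ is defined. The value function is $V(t,x):=\inf_uV^u(t,x)$, the infimum running over admissible controls, with $V(T,\cdot):=\Psi$.

Suppose that $U$ is compact. Then (7) is uniquely solvable for every control. For universally measurable $f$ of linear growth, Gronwall's lemma gives

$$\Big|\int_t^rc(s,X_s,u_s)\,\mathrm ds+f(X_r)\Big|\le C'\Big(1+|x|+\sup_{t\le s\le r}\Big|\int_t^s\sigma\,\mathrm dW\Big|\Big), \tag{8}$$

where $C'$ depends only on the data and the growth constant of $f$. By (6), every control is admissible and $V$ is finite with linear growth. The Bellman operator

$$S_{t:r}f:=\inf_{u\in\mathcal U[t,r]}J^u_{t:r}f$$

is defined for all such $f$, and it is monotone.

### 4.1 Dynamic programming

As $\Psi$ is only Borel, we use the Jankov–von Neumann selection theorem in the following form (Bertsekas and Shreve (1978, Propositions 7.47 and 7.50)).

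*Let $A$ be a Polish space, let $F\colon\mathbb R\times A\to\mathbb R$ be Borel, and suppose that $F^*:=\inf_{v\in A}F(\cdot,v)$ is finite. Then $F^*$ is universally measurable. For each $\varepsilon>0$ there is a universally measurable $\varphi\colon\mathbb R\to A$ with $F(y,\varphi(y))\le F^*(y)+\varepsilon$ for all $y$.*

**Lemma 9** (Dynamic programming principle)**.** *Let $U$ be compact and $t<r<T$. Then $V(r,\cdot)$ is universally measurable and $V(t,\cdot)=S_{t:r}V(r,\cdot)$.*

*Proof.* **Measurability.** Up to null sets, $A:=\mathcal U[r,T]$ is a closed subset of a separable $L^2$ space, hence Polish. We claim that $F(y,v):=V^v(r,y)$ is Borel. Doob's inequality and Gronwall's lemma give

$$\mathbb E\sup_s\big|X_s^{r,y,v}-X_s^{r,y',v'}\big|^2\le C''\big(|y-y'|^2+\|v-v'\|_{L^2}^2\big).$$

For continuous $\Psi$ the total cost is therefore continuous in probability in $(y,v)$. So $F$ is continuous by (6), (8) and Lemmas 1(i) and 4.

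The same facts show that $F$ converges pointwise when terminal costs bounded by $C(1+|\cdot|)$ converge pointwise. Iterated pointwise limits of continuous functions with this bound exhaust the Borel functions with this bound. The claim follows, and the selection theorem applies with $F^*=V(r,\cdot)$.

**Freezing the past.** Let $u\in\mathcal U[t,T]$ and $X=X^{t,x,u}$. For $\omega\in\Omega_{t:r}$, the section $u^\omega:=u(\omega,\cdot)$ is a control on $[r,T]$. For bounded $Z$ and almost every $\omega$, the section of $\int_r^\cdot Z\,\mathrm dW$ at $\omega$ is $\int_r^\cdot Z(\omega,\cdot)\,\mathrm dW$. This is clear for step processes, and it extends along a subsequence by Itô's isometry and Fubini's theorem.

Hence $X(\omega,\cdot)$ solves (7) on $[r,T]$ with control $u^\omega$ and initial value $X_r(\omega)$. Uniqueness and Lemma 5 give

$$V^u(t,x)=\rho^{t:r}\Big(\int_t^rc(s,X_s,u_s)\,\mathrm ds+V^{u^\omega}\big(r,X_r(\omega)\big)\Big). \tag{9}$$

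As $V^{u^\omega}\ge V$, we obtain $V(t,x)\ge S_{t:r}V(r,\cdot)(x)$.

**Pasting.** Let $u\in\mathcal U[t,r]$, $X=X^{t,x,u}$ and $\varepsilon>0$. Take $\varphi$ from the selection theorem, and make it Borel by changing it on a null set for the law of $X_r$. Let $(v^k)$ be dense in $A$, and let $k_n(y)$ be the first $k$ with $\|v^k-\varphi(y)\|_{L^2}<2^{-n}$. Then $v(y):=\limsup_nv^{k_n(y)}$ is a $U$-valued version of $\varphi(y)$, jointly measurable in $y$ and the progressive variable $(s,\omega')$.

Extend $u$ to $[t,T]$ by $u^\omega:=v(X_r(\omega))$. Now (9) yields $V(t,x)\le J^u_{t:r}V(r,\cdot)(x)+\varepsilon$, which proves the reverse inequality. □

### 4.2 The Hamilton–Jacobi–Bellman operator

For $w\in C^{1,2}$ and $a\in U$ define

$$\mathcal G^aw:=c+\partial_tw+b\,\partial_xw+\tfrac12\sigma^2\,\partial_{xx}w+\sqrt{2\beta}\,|\sigma\,\partial_xw|,$$

with $b$, $\sigma$ and $c$ evaluated at the control value $a$. Equation (1) reads $\inf_a\mathcal G^aV=0$. In terms of the Hamiltonian of PS,

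$$\mathcal H(s,x,p,q):=\sup_{a\in U}\Big\{-c-bp-\tfrac12\sigma^2q-\sqrt{2\beta}\,|\sigma p|\Big\},$$

we have $\inf_a\mathcal G^aw=\partial_tw-\mathcal H(\cdot,\cdot,\partial_xw,\partial_{xx}w)$.

**Lemma 10** (Comparison)**.** *Let $w\in C^{1,2}([t,r]\times\mathbb R)$ have bounded $\partial_xw$, let $J^u_{t:r}w(r,\cdot)(x)$ be defined, and let $k\colon[t,r]\to\mathbb R$ be integrable. If $\mathcal G^{u_s}w(s,X_s)\ge k(s)$ for almost all $(s,\omega)$, then*

$$J^u_{t:r}w(r,\cdot)(x)\ge w(t,x)+\int_t^rk(s)\,\mathrm ds.$$

*The same holds with both inequalities reversed.*

*Proof.* The process $Z_s:=\sigma(s,X_s,u_s)\,\partial_xw(s,X_s)$ is bounded. By Itô's formula,

$$\int_t^rc(s,X_s,u_s)\,\mathrm ds+w(r,X_r)=w(t,x)+\int_t^r\mathcal G^{u_s}w(s,X_s)\,\mathrm ds+M(Z).$$

Apply monotonicity, translation equivariance and Proposition 6. □

Let $C_b^{1,2}$ be the set of $w\in C^{1,2}([0,T]\times\mathbb R)$ for which $\partial_tw$, $\partial_xw$ and $\partial_{xx}w$ are bounded. The next proof uses barriers, a standard tool for viscosity solutions (cf. Crandall et al. (1992), and Bayraktar and Sîrbu (2013) for a local version with stopping). Ours hold on a whole strip, so the state need not be localized.

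**Proposition 11** (Short-time expansion)**.** *Let $U$ be compact, $w\in C_b^{1,2}$ and $(t,x)\in[0,T)\times\mathbb R$. With $m(s):=\min_{a\in U}\mathcal G^aw(s,x)$,*

$$S_{t:r}w(r,\cdot)(x)=w(t,x)+\int_t^rm(s)\,\mathrm ds+o(r-t)\qquad\text{as }r\downarrow t.$$

*Proof.* Fix $\varepsilon>0$. The function $y\mapsto\mathcal G^aw(s,y)$ is continuous at $x$ and has linear growth, both uniformly in $(s,a)$. For large $K>0$, the function

$$\phi(y):=\varepsilon+K\big(\sqrt{1+(y-x)^2}-1\big)$$

therefore satisfies $|\mathcal G^aw(s,y)-\mathcal G^aw(s,x)|\le\frac12\phi(y)$ for all $s,y,a$. The derivatives $\phi'$ and $\phi''$ are bounded, and $\phi(y)/(1+|y|)$ is bounded away from zero. So there is $h>0$ such that everywhere

$$h\Big(|b\,\phi'|+\tfrac12\sigma^2|\phi''|+\sqrt{2\beta}\,|\sigma\phi'|\Big)\le\tfrac12\phi.$$

For $t<r\le\min(t+h,T)$ put $w^\pm(s,y):=w(s,y)\pm(r-s)\,\phi(y)$. Then $|\mathcal G^aw^\pm-\mathcal G^aw\pm\phi|\le\frac12\phi$ on $[t,r]\times\mathbb R$, and hence

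$$\mathcal G^aw^+(s,y)\le\mathcal G^aw(s,x)\le\mathcal G^aw^-(s,y)\qquad\text{for all }s\in[t,r],\ y\in\mathbb R,\ a\in U.$$

Let $a^*(s)$ be the smallest minimizer of $a\mapsto\mathcal G^aw(s,x)$. It is measurable, because $a^*(s)\le\alpha$ exactly when the minimum over $U\cap(-\infty,\alpha]$ equals $m(s)$. After a change on a null set it is a deterministic control.

Apply Lemma 10 with $k=m$, once to $w^-$ with an arbitrary control and once to $w^+$ with $a^*$. Since $w^\pm(r,\cdot)=w(r,\cdot)$ and $w^\pm(t,x)=w(t,x)\pm\varepsilon(r-t)$, we get

$$\Big|S_{t:r}w(r,\cdot)(x)-w(t,x)-\int_t^rm(s)\,\mathrm ds\Big|\le\varepsilon\,(r-t).\qquad\square$$

### 4.3 Viscosity solutions and verification

We can now prove the two main theorems. Test functions touch $V$ itself, as in PS (Definition 34), and no continuity of $V$ is required.

**Theorem 12** (Viscosity solution)**.** *Let $\beta$ be Riemann integrable, let Assumption 8 hold and let $U$ be compact. Let $(t,x)\in[0,T)\times\mathbb R$ and $w\in C_b^{1,2}$ with $w(t,x)=V(t,x)$, and put $m(s):=\min_{a\in U}\mathcal G^aw(s,x)$.*

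(i) *If $w\ge V$, then $\liminf_{r\downarrow t}\frac1{r-t}\int_t^rm(s)\,\mathrm ds\ge0$.*

(ii) *If $w\le V$, then $\limsup_{r\downarrow t}\frac1{r-t}\int_t^rm(s)\,\mathrm ds\le0$.*

*The pointwise inequalities, $m(t)\ge0$ in case (i) and $m(t)\le0$ in case (ii), hold for all $t$ outside a null set which depends on neither $x$ nor $w$. They also hold at every $t<T$ at which $\beta,b,\sigma,c$ are right-continuous in time. In particular, $V$ is a viscosity solution of (1) on $[0,T)\times\mathbb R$ if these data are right-continuous in time.*

*Proof.* If $w\ge V$, then Lemma 9, monotonicity and Proposition 11 give

$$w(t,x)=S_{t:r}V(r,\cdot)(x)\le S_{t:r}w(r,\cdot)(x)=w(t,x)+\int_t^rm(s)\,\mathrm ds+o(r-t).$$

This is (i). For $w\le V$ the inequality is reversed, which is (ii).

The Hamiltonian is locally Lipschitz in $(x,p,q)$, uniformly in $s$. So the averages of $m$ tend to $m(t)$ as soon as

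$$\frac1{r-t}\int_t^r\mathcal H(s,x',p,q)\,\mathrm ds\to\mathcal H(t,x',p,q)\qquad\text{for all rational }x',p,q.$$

This holds for almost every $t$ by Lebesgue's differentiation theorem. It also holds where the data are right-continuous. Indeed, they are uniformly Lipschitz on the compact set $U$, so their convergence as $s\downarrow t$ is uniform in $a$. □

*Remark 13* (The exceptional times)*.* The pointwise inequalities cannot be asserted for all $t\in[0,T]$. Take $b=\sigma=\Psi=0$.

- If $c$ is the indicator function of a single time $t_0$, then $V=0$, and $w=0$ gives $m(t_0)=1$. The supersolution inequality fails at $t_0$.
- If $c=0$, then $w=T-t$ touches $V=0$ from above at $T$, while $m=-1$. The subsolution inequality fails at $T$.

Both examples satisfy the hypotheses of PS, whose proof of Proposition 23 uses continuity in time tacitly. Integrating in time is the usual remedy for measurable Hamiltonians, cf. Ishii (1985).

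The converse needs neither compactness nor dynamic programming.

**Theorem 14** (Verification)**.** *Let $\beta$ be Riemann integrable and let Assumption 8 hold. Suppose that $L\in C^{1,2}([0,T]\times\mathbb R)$ solves (1) and that $\partial_xL$ is bounded. Then $L(t,x)\le V^u(t,x)$ for all $(t,x)\in[0,T)\times\mathbb R$ and all admissible $u$. If an admissible control $u^*$ satisfies*

$$u_s^*\in\operatorname*{arg\,min}_{a\in U}\ \mathcal G^aL\big(s,X_s^{t,x,u^*}\big)\qquad\text{for almost all }(s,\omega),$$

*then $L(t,x)=V(t,x)=V^{u^*}(t,x)$.*

*Proof.* By (1), $\mathcal G^{u_s}L(s,X_s)\ge0$ for every admissible control, with equality for $u^*$. Apply Lemma 10 with $w=L$, $r=T$ and $k=0$. □

## 5 Summary

The form of equation (1) is determined by the Gaussian formula (4). Refinement of partitions bounds all nested measures by a single norm, and so this formula extends by density to Itô integrals with bounded integrand. Comparison with smooth functions is then a consequence of Itô's formula. Applied to a classical solution it gives verification. Applied to two barriers and combined with dynamic programming, it gives the viscosity inequalities of Theorem 12.

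## References

A. Ahmadi-Javid. Entropic Value-at-Risk: A new coherent risk measure. *Journal of Optimization Theory and Applications*, 155(3):1105–1123, 2012.

D. Bartl, S. Eckstein, and M. Kupper. Limits of random walks with distributionally robust transition probabilities. arXiv:2007.08815, 2020.

E. Bayraktar and M. Sîrbu. Stochastic Perron's method for Hamilton–Jacobi–Bellman equations. *SIAM Journal on Control and Optimization*, 51(6), 2013. arXiv:1212.2170.

D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, 1978.

Z. Chen and L. Epstein. Ambiguity, risk, and asset returns in continuous time. *Econometrica*, 70(4):1403–1443, 2002.

J. Claisse, D. Talay, and X. Tan. A pseudo-Markov property for controlled diffusion processes. *SIAM Journal on Control and Optimization*, 54(2), 2016. arXiv:1501.03939.

M. G. Crandall, H. Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the American Mathematical Society*, 27(1):1–67, 1992.

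N. El Karoui and X. Tan. Capacities, measurable selection and dynamic programming. Part II: Application in stochastic control problems. arXiv:1310.3364, 2013.

H. Ishii. Hamilton–Jacobi equations with discontinuous Hamiltonians on arbitrary open sets. *Bulletin of the Faculty of Science and Engineering, Chuo University*, 28:33–77, 1985.

M. Nendel, A. Neufeld, K. Park, and A. Sgarabottolo. Scaling limits of multi-period distributionally robust optimization problems. arXiv:2511.20126, 2025.

S. Peng. A generalized dynamic programming principle and Hamilton–Jacobi–Bellman equation. *Stochastics and Stochastics Reports*, 38(2):119–134, 1992.

A. Pichler and R. Schlotter. Risk-averse optimal control. Preprint, July 3, 2020. Journal version: Risk-averse optimal control in continuous time by nesting risk measures. *Mathematics of Operations Research*, pages 1657–1678, 2023. doi:10.1287/moor.2022.1314.

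A. Pichler and R. Schlotter. Quantification of risk in classical models of finance. arXiv:2004.04397, 2021.

A. Ruszczyński and J. Yao. A risk-averse analogue of the Hamilton–Jacobi–Bellman equation. In *Proceedings of the Conference on Control and its Applications*, pages 462–468. SIAM, 2015. See also arXiv:1508.05316, Theorems 3.3–3.5.

M. Stadje. Extending dynamic convex risk measures from discrete time to continuous time: A convergence approach. *Insurance: Mathematics and Economics*, 47(3):391–404, 2010.
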